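# A Short Proof of the Level-Boundedness of the Natural Residual Function under Strong Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamashita and Fukushima proved that the natural residual function of a variational inequality problem over a nonempty closed convex subset of $R^n$ is level-bounded whenever the underlying mapping is strongly coercive. We give a short direct proof under the same assumptions. We first observe that strong coercivity makes one explicit vector tend to zero at infinity. We then show that, far from the origin, the reciprocal of its norm is a lower bound for the natural residual.

**Key words:** *variational inequality problem, natural residual, strong coercivity, level-boundedness*

**Mathematics Subject Classification:** *47J20, 65K10, 90C33*

## 1 Introduction

This note aims to simplify the proof of a theorem of Yamashita and Fukushima [7] on the level sets of the natural residual function. Let $S \subseteq R^n$ be nonempty, closed and convex, and let $F : R^n \to R^n$ be any mapping, continuous or not. The variational inequality problem (VIP) [3] asks for a point $x \in S$ with

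$$\langle F(x), y - x \rangle \geq 0 \quad \forall y \in S.$$

Write $\|\cdot\|$ for the Euclidean norm and $[w]_+$ for the point of $S$ nearest to $w$. The solutions of VIP are the zeros of the natural residual function

$$r(x) := \|x - [x - F(x)]_+\|.$$

This function is called level-bounded if all sets $\{x \in R^n \mid r(x) \le \alpha\}$ are bounded, or equivalently, if $r(x) \to \infty$ as $\|x\| \to \infty$. The property keeps the iterates of a descent method in a bounded set. It holds for $r$ exactly when it holds for the D-gap function [5].

Peng and Fukushima [6] established level-boundedness for strongly monotone problems. Yamashita and Fukushima [7, Theorem 3.1] weakened the assumption to strong coercivity, and theirs is the only earlier proof of that result known to us. More recently, Arefizadeh and Nedić [1, Lemma 5] obtained level-boundedness on $S$ under different hypotheses, namely Lipschitz continuity of $F$ and norm-coercivity of the normal map.

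The proof in [7] argues by contradiction and applies coercivity at base points that move with $x$. It therefore needs a preliminary theorem stating that coercivity is uniform over bounded sets of base points, which is proved by minimizing over the extreme points of a box. Our proof bounds $r$ from below directly and uses coercivity only at fixed base points. The uniformity theorem, the extreme-point argument and the auxiliary sequences are no longer needed. The only result we quote is the projection inequality [2, Proposition B.11 (b)]:

$$\langle w - [w]_+,\, z - [w]_+ \rangle \le 0 \quad \forall w \in R^n,\ \forall z \in S. \tag{1}$$

## 2 Strong Coercivity

This section recalls the hypothesis of the theorem from [7] and draws one consequence from it.

**Definition 2.1.** *We call $F : R^n \to R^n$ strongly coercive if every fixed $y \in R^n$ satisfies*

$$\lim_{\|x\|\to\infty} \frac{\langle F(x), x - y\rangle}{\|x - y\|} = +\infty. \tag{2}$$

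Below, "for large $x$" means for all $x$ outside some bounded set.

**Theorem 2.1** *Let $F : R^n \to R^n$ be strongly coercive and let $z \in R^n$. Then $\langle F(x), x - z\rangle > 0$ for large $x$, and*

$$G(x) := \frac{F(x) + x - z}{\langle F(x), x - z\rangle} \to 0 \quad \text{as } \|x\| \to \infty.$$

*Proof.* Fix $v \in R^n$. By (2) with $y = z + v$, the function $\langle F(x), x - z - v\rangle$ grows faster than linearly in $\|x\|$, so it exceeds the affine function $\langle x - z, v\rangle$ for large $x$. In other words,

$$\langle F(x) + x - z,\, v\rangle < \langle F(x), x - z\rangle \quad \text{for large } x.$$

The case $v = 0$ is the first assertion. Dividing by the right-hand side, we find that each fixed $v$ satisfies $\langle G(x), v\rangle < 1$ for large $x$. Now take $v = \pm e_i/\varepsilon$, where $e_i$ is the $i$th unit vector and $\varepsilon > 0$. This gives $|G_i(x)| < \varepsilon$ for large $x$, so every component of $G(x)$ tends to zero. □

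Rescaling and then testing against fixed vectors $\pm v$ is a familiar device from proofs that monotone operators are locally bounded; see, for example, [8, Chapter 26].

## 3 Level-Boundedness of the Natural Residual Function

We can now prove the theorem of Yamashita and Fukushima.

**Theorem 3.1** *Let $S \subseteq R^n$ be nonempty, closed and convex, and let $F : R^n \to R^n$ be strongly coercive. Then $r$ is level-bounded.*

*Proof.* Fix $z \in S$. For $x \in R^n$ put $d = x - [x - F(x)]_+$, so that $\|d\| = r(x)$. Inequality (1) with $w = x - F(x)$ reads

$$0 \ge \langle d - F(x),\, d - (x - z)\rangle = \|d\|^2 - \langle F(x) + x - z,\, d\rangle + \langle F(x), x - z\rangle.$$

Dropping $\|d\|^2$ and using the Cauchy-Schwarz inequality, we get

$$\langle F(x), x - z\rangle \le \|F(x) + x - z\|\, r(x). \tag{3}$$

By Theorem 2.1, the left-hand side is positive for large $x$, and then (3) becomes

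$$1 \le \|G(x)\|\, r(x). \tag{4}$$

Since $G(x) \to 0$, we conclude that $r(x) \to \infty$ as $\|x\| \to \infty$. □

Applying (1) at a fixed feasible point is also the first step in [7]. The expansion leading to (3) comes from the standard proof of Pang's error bound [4, Theorem 3.1], [3, Theorem 2.3.3]. There $z$ is a solution of VIP, $F(x) - F(z)$ takes the place of $F(x)$, and the factor multiplying $r(x)$ is controlled by Lipschitz continuity. What we add is the observation in Theorem 2.1 that strong coercivity alone makes this factor negligible compared with the left-hand side of (3).

Because $G$ involves only $F$ and $z$, the proof bounds the level sets for many feasible sets at once.

**Corollary 3.1** *Let $F : R^n \to R^n$ be strongly coercive, $z \in R^n$ and $\alpha > 0$. Then a single ball contains the level set $\{x \mid r(x) \le \alpha\}$ for every closed convex set $S$ with $z \in S$.*

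*Proof.* By Theorem 2.1, there is a ball outside which $\langle F(x), x - z\rangle > 0$ and $\|G(x)\| < 1/\alpha$. Outside this ball, (4) gives $r(x) > \alpha$ for every such $S$. □

## 4 Concluding Remarks

We have derived the level-boundedness theorem from the bound $r(x) \ge 1/\|G(x)\|$, valid for large $x$, and the limit $G(x) \to 0$. The argument uses (2) at points that may lie outside $S$. It also uses finite dimension, once, to pass from the components of $G$ to its norm. Two examples show that neither use can be avoided in general.

First, let $S = R \times \{0\}$ and $x^k = (k, 1)^T$ for $k = 1, 2, \ldots$. Put $F(x^k) = (0, k^2)^T$, and $F(x) = x$ at all other points. Every $y \in S$ satisfies $\langle F(x^k), x^k - y\rangle = k^2$, so (2) holds for all $y \in S$. However, $r(x^k) = 1$ for all $k$. In particular, the blockwise condition (11) stated without proof in [7, Section 4], which is imposed only for $y \in S$, is not sufficient as written (take $N = 1$ there).

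Second, replace $R^n$ by $\ell^2$ with its standard basis $e_1, e_2, \ldots$, and let $S$ be the closed span of $e_2, e_4, \ldots$. Put $x^k = k e_{2k} + e_{2k+1}$ and $F(x^k) = k^2 e_{2k+1}$, and let $F(x) = x$ elsewhere. For every $y \in \ell^2$ we have $\langle F(x^k), x^k - y\rangle = k^2(1 - y_{2k+1})$ and $y_{2k+1} \to 0$. Hence (2) holds for all $y \in \ell^2$, yet again $r(x^k) = 1$ for all $k$.
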